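\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\dd}{\,{\rm d}}

\title[Gamma products and the trigamma function]{Hyperbolic complete monotonicity of gamma products and the first zero of the trigamma function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Baricz, Prabhu, Sahoo and Singh proved that a product of two independent gamma variables has a Stieltjes hazard rate as soon as it is new worse than used (NWU). We determine how far this extends to the roots $X^{1/p}$ of a product $X$ of $n$ independent gamma variables. If the factors have a common shape $a$, then $X^{1/p}$ is NWU exactly when $p\leq\min\{n,1/a\}$. Its density is hyperbolically completely monotone exactly when $p\leq p_n$, and we prove that $p_n=\kappa_1n+\kappa_2n^{1/3}+\kappa_3+o(1)$. Here $\kappa_1=\Im\psi(s_1)/\pi\approx0.785$, where $s_1$ is the first complex zero of the trigamma function, and $\kappa_2$, $\kappa_3$ are also explicit. The threshold for a Stieltjes hazard rate is $\min\{p_n,1/a\}$ up to an absolute additive constant. Thus, for $a\leq1/n$, the implication fails on a range of exponents whose length grows linearly in $n$. For arbitrary shapes and $p=n$, the parameters that give a Stieltjes hazard rate contain a nonempty open set if $2\leq n\leq4$ and form a null set if $n\geq5$.
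\end{abstract}

\maketitle

\section{\bf Introduction and Motivation}

Let $n\geq2$, let $G_1,\dots,G_n$ be independent gamma variables with shapes $a_1,\dots,a_n>0$ and rate one, and put $X=G_1\cdots G_n$. For $n=2$ this is, up to scale, the gamma-gamma or $K$-distribution. For a positive random variable with survival function $S$ we write $H=-\log S$, and we call $h=H'$ the hazard rate. The variable is new worse than used (NWU) if $H$ is subadditive, and it has decreasing failure rate (DFR) if $h$ is nonincreasing. A function $F:(0,\infty)\to(0,\infty)$ is hyperbolically completely monotone (HCM) if, for each $x>0$, the product $F(xv)F(x/v)$ is completely monotone in $v+1/v$.

Baricz, Prabhu, Sahoo and Singh \cite{BPSS26} showed that $G_1G_2$ is NWU if and only if $\min\{a_1,a_2\}\leq1$. They also showed that in this whole region $S$ is HCM, or equivalently that $h$ is a Stieltjes function. So a weak ageing property and a very strong one coincide in this family.

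There is a natural scale on which to improve such a result. If $S(x^p)$ is HCM for some $p>0$, then the same holds for every smaller $p>0$. Since $S(x^p)$ is the survival function of $X^{1/p}$, one may ask for the largest admissible $p$, and whether it agrees with the largest $p$ for which $X^{1/p}$ is NWU.

The closest earlier work concerns densities. The density of $X$ is HCM by Bondesson's product theorem \cite[Chapter 5]{Bo92}. Bosch \cite[Remark 1]{Bos15} proved that $\sqrt{G_1G_2}$ has an HCM density if $|a_1-a_2|\leq1/2$, and he suggested that $X^{1/n}$ always has one. Fourati \cite{Fo16} disproved a related conjecture on stable laws, which contains the shapes $a_j=j/(n+1)$, $n\geq3$, as a special case; see also \cite[Remark 9]{HSW20}. These counterexamples concern the endpoint $p=n$ and do not say how much is lost. For equal shapes, the results just quoted give $p=1$, and $p=2$ when $n$ is even. We know of no earlier admissible exponent for equal shapes that grows with $n$.

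Our main result locates the optimal exponent $p_n$ for the density, in the case of a common shape $a$, up to $o(1)$ as $n\to\infty$. With rounded constants it reads
$$p_n\approx0.7851\,n+0.9892\,n^{1/3}-0.8633.$$
The exact constants come from the zero $s_1\approx-0.41213+0.59781i$ of the trigamma function $\psi'$. Numerical values are given for orientation only and are not used in the proofs. It follows that the equivalence found in \cite{BPSS26} extends to every root $X^{1/p}$ when $a\geq1/p_n$. When $a\leq1/n$ and $n$ is large, it fails for about one fifth of the exponents in the NWU range $(0,n]$.

Section 2 collects the tools that we need, and Section 3 finds the NWU range by an elementary argument. Section 4 describes the level curves of $\Im\psi$, which serve as integration contours. Section 5 contains the main results. Section 6 treats arbitrary shapes at $p=n$, where a transition occurs between four and five factors. Section 7 is a summary.

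\section{\bf Preliminary Results}

The first lemma is Bondesson's canonical representation of HCM functions \cite[Chapter 5]{Bo92}, read as the Nevanlinna representation of $-zF'(z)/F(z)$.

\begin{lemma}\label{pick}
A positive function $F$ on $(0,\infty)$ is HCM if and only if it has a zero-free holomorphic extension to $\mathbb C\setminus(-\infty,0]$ such that $\Im(-zF'(z)/F(z))\geq0$ for $\Im z>0$. In particular, if $g$ is entire and positive on $\mathbb R$, then $g(p\log x)$ is HCM if and only if
\begin{equation}\label{strip}
g(y)\neq0\quad\mbox{and}\quad\Im\left(-g'(y)/g(y)\right)\geq0\qquad\mbox{for}\quad0<\Im y<\pi p.
\end{equation}
\end{lemma}

By \cite[Theorem 6.2]{SSV12}, a nonincreasing $F$ is therefore HCM exactly when $-F'/F$ is a Stieltjes function. Together with \cite[Theorems 7.3 and 8.2]{SSV12}, this shows that the first four of the following properties, all established in \cite{BPSS26} for $G_1G_2$ in the NWU region, are equivalent and imply the fifth.
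\begin{enumerate}
\item[(P1)] $S$ is HCM.
\item[(P2)] $H$ is a Thorin--Bernstein function.
\item[(P3)] $h$ is a Stieltjes function.
\item[(P4)] The Mills ratio $1/h$ is a complete Bernstein function.
\item[(P5)] $H(x)/x$ is a Stieltjes function.
\end{enumerate}
Property (P5) makes $H(x)/x$ nonincreasing, and so it implies NWU.

We make no claim of novelty for the next lemma. It rests on Bondesson's theorem \cite{Bo15} that a product of independent generalized gamma convolutions (GGC) is a GGC, used in the manner of \cite[Lemma 1]{BS16} and \cite[Section 6]{Fo16}.

\begin{lemma}\label{tail}
If a probability density $f$ is HCM and nonincreasing, then its survival function is HCM.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{tail}]
Recall that the Laplace transforms of GGCs are exactly the HCM functions with limit one at the origin \cite[p. 90]{Bo92}. Let $\varepsilon>0$. The Stieltjes class is stable under $x\mapsto x+\varepsilon$, so $f(x+\varepsilon)/f(\varepsilon)$ is HCM. Hence it is the Laplace transform of a GGC $Y$. If $E$ is an independent standard exponential variable, then $Y(1+E/\varepsilon)$ is a GGC. Consequently
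$$x\mapsto x\int_1^\infty f(xt+\varepsilon)e^{-\varepsilon(t-1)}\dd t$$
is HCM. As $\varepsilon\downarrow0$ it converges to $\int_x^\infty f(t)\dd t$, and the HCM class is closed under pointwise limits.
\end{proof}

Next, put $\Phi(s)=\mathbb E[X^s]=\prod_j\Gamma(a_j+s)/\Gamma(a_j)$. Mellin inversion gives
\begin{equation}\label{R}
R(z):={\rm P}(nX^{1/n}>z)=\frac1{2\pi i}\int_{\mathcal H}\Phi(s)\left(\frac zn\right)^{-ns}\frac{{\rm d}s}s,
\end{equation}
where $\mathcal H$ runs counterclockwise around $(-\infty,0]$ at distance one. This formula continues $R$ to the Riemann surface of $\log z$, continuously in the shapes. It is a multiple of a Meijer function $G^{n+1,0}_{1,n+1}$, whose asymptotic behaviour is classical; see \cite[Section 5.7]{Lu69} and \cite{Br63}.

\begin{lemma}\label{barnes}
Let $\theta=a_1+\dots+a_n-(n+1)/2$. There is $c>0$, depending continuously on the shapes, such that
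$$R(z)=cz^\theta e^{-z}\left(1+\mathcal O(1/z)\right)\qquad\mbox{as}\quad z\to\infty,\quad|\arg z|\leq\pi+\frac{\pi}{2n}.$$
\end{lemma}

By Cauchy's estimates this may be differentiated for $|\arg z|\leq\pi$. The expansion is derived from Stirling's formula for $\Phi$ and, like that formula, it is locally uniform in the shapes. We use this uniformity only in part {\bf b} of Theorem \ref{geometric}.

Finally, we recall two forms of the saddle point method. For the first see \cite[Chapter 4, Section 7]{Ol74}. The uniformity holds because the local substitution $\phi=\phi(z_\phi)-v^2$ depends continuously on $\phi$, while the rest of the arc makes an exponentially small contribution.

\begin{lemma}\label{saddle}
Let $\mathcal C$ be a compact piecewise smooth arc with a continuous tangent at an interior point $z_0$. Let $\phi_0$ and $A$ be holomorphic near $\mathcal C$, with $\phi_0'(z_0)=0\neq\phi_0''(z_0)$ and $\Re\phi_0<\Re\phi_0(z_0)$ on $\mathcal C\setminus\{z_0\}$. If $\phi$ is holomorphic and sufficiently close to $\phi_0$ on a fixed neighbourhood of $\mathcal C$, then $\phi'$ has a unique zero $z_\phi$ near $z_0$, and
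$$\frac1{2\pi i}\int_{\mathcal C}Ae^{N\phi}\dd z=\frac{e^{N\phi(z_\phi)}}{\sqrt{2\pi N\phi''(z_\phi)}}\left(A(z_\phi)+\mathcal O(1/N)\right)\qquad\mbox{as}\quad N\to\infty,$$
uniformly in $\phi$. The branch of the root does not depend on $A$.
\end{lemma}

The second form is the theorem of Chester, Friedman and Ursell \cite{CFU57}; see also \cite[Chapter 9, Section 12]{Ol74}.

\begin{lemma}\label{airy}
Let $\phi(s,w)=\ell(s)-sw$, where $\ell$ is holomorphic near a compact piecewise smooth arc $\mathcal C$ through $s_1$, with $\ell'(s_1)=w_1$, $\ell''(s_1)=0$ and $\ell'''(s_1)=2\lambda^3\neq0$. Suppose that $\Re\phi(\cdot,w_1)$ attains its maximum on $\mathcal C$ only at $s_1$. Suppose also that $\lambda(s-s_1)$ arrives at $0$ along a direction with argument in $(-\pi/2,-\pi/6)$ and leaves along one with argument in $(\pi/6,\pi/2)$. Then there is a holomorphic substitution $s=\mathfrak s(v,w)$ near $(0,w_1)$, with $\mathfrak s(v,w_1)=s_1+v/\lambda+\mathcal O(v^2)$, such that
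$$\phi=v^3/3-\zeta(w)v+B(w),\qquad\zeta(w_1)=0,\quad\zeta'(w_1)=1/\lambda.$$
With $\xi=n^{2/3}\zeta(w)$ we have
$$\frac1{2\pi i}\int_{\mathcal C}Ae^{n\phi}\dd s=\frac{e^{nB(w)}}{n^{1/3}}\left[\left(\alpha_A(w)+\mathcal O(\tfrac1n)\right)\Ai(\xi)-\left(\beta_A(w)+\mathcal O(\tfrac1n)\right)\frac{\Ai'(\xi)}{n^{1/3}}\right],$$
uniformly for $w$ in a fixed disc about $w_1$ and for $A$ in a bounded family of holomorphic functions near $\mathcal C$. The functions $\alpha_A$, $\beta_A$ are holomorphic and uniformly bounded, and $\alpha_A(w_1)+\beta_A(w_1)v$ is the linear Taylor polynomial of $A(\mathfrak s(v,w_1))\mathfrak s_v(v,w_1)$.
\end{lemma}

\section{\bf NWU property of roots of gamma products}

In Sections 3 and 5 all the shapes are equal to $a$. The density of $\log X$ is then $e^{ay}g_n(y)/\Gamma(a)^n$, where $g_n$ is the $n$-fold convolution of $\exp(-e^y)$. With $v_n=-v_1-\dots-v_{n-1}$ we have
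\begin{equation}\label{g}
g_n(y)=\int_{\mathbb R^{n-1}}\exp\Big(-e^{y/n}\sum_{j=1}^ne^{v_j}\Big)\dd v_1\cdots{\rm d}v_{n-1}=\frac1{2\pi i}\int_{1-i\infty}^{1+i\infty}\Gamma(s)^ne^{-sy}\dd s.
\end{equation}
For the behaviour of $g_n$ on the real line, with $n$ fixed, see \cite{BL15}. The density of $X^{1/p}$ is
\begin{equation}\label{density}
p\,\Gamma(a)^{-n}x^{ap-1}g_n(p\log x).
\end{equation}
The following theorem gives the range against which the Stieltjes property will be measured.

\begin{theorem}\label{nwu}
Let $a_1=\dots=a_n=a$ and $p>0$. The following statements are equivalent.
\begin{enumerate}
\item[\bf a.] $p\leq\min\{n,1/a\}$.
\item[\bf b.] The survival function of $X^{1/p}$ is completely monotone.
\item[\bf c.] $X^{1/p}$ is DFR.
\item[\bf d.] $X^{1/p}$ is NWU.
\end{enumerate}
\end{theorem}

\begin{proof}[\bf Proof of Theorem \ref{nwu}]
By \eqref{g}, the function $g_n(p\log x)$ is a mixture of the functions $\exp(-cx^{p/n})$, $c>0$. Under {\bf a} these functions and $x^{ap-1}$ are completely monotone. Hence so is \eqref{density}, and {\bf b} follows. Completely monotone functions are log-convex, so {\bf b} implies {\bf c}, and {\bf c} implies {\bf d}.

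Suppose that $H$ is subadditive. Then $H(m)\leq mH(1)$ and $H(1/m)\geq H(1)/m$ for all positive integers $m$. Lemma \ref{barnes} gives $H(x)\sim nx^{p/n}$ as $x\to\infty$, so $p\leq n$. For $0<b<a$ we have $\mathbb E[X^{-b}]<\infty$, and Markov's inequality gives $H(x)=\mathcal O(x^{pb})$ as $x\to0$. Thus $pb\leq1$, and we let $b\uparrow a$.
\end{proof}

\section{\bf Level curves of the digamma function}

Let $\psi=\Gamma'/\Gamma$. We write $s=\sigma+it$ and $w=u+i\tau$, and we put
$$\phi(s,w)=\log\Gamma(s)-sw,\qquad V(\sigma,t)=\Im\psi(s)=\sum_{k\geq0}\frac t{(\sigma+k)^2+t^2},\qquad M(\sigma)=\sup_{t>0}V(\sigma,t).$$
The saddle points of $\phi(\cdot,w)$ lie on the level set $V=\tau$. Note that $V_t=\Re\psi'$, that $V_\sigma=\Im\psi'$, and that $V(\sigma,t)\to\pi/2$ as $t\to\infty$.

The complex zeros of $\psi'$ have been considered before, for example in \cite{Me13}. What we need is the following unimodality property, which controls the level sets globally.

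\begin{lemma}\label{unimodal}
The following statements hold.
\begin{enumerate}
\item[\bf a.] If $\sigma<1/2$ is not an integer, then $V_t(\sigma,\cdot)$ has exactly one zero $t^*(\sigma)$ on $(0,\infty)$, and $V_{tt}<0$ there. If $\sigma\in\{0,-1,-2,\dots\}$, then $V_t<0$ for $t>0$ and $M(\sigma)=\infty$.
\item[\bf b.] The function $\psi'$ has exactly one zero $s_1=\sigma_1+it_1$ with $-1<\sigma_1<0$ and $t_1>0$. Moreover, $\Im\psi''(s_1)>0$ and $\tau_1:=\Im\psi(s_1)\in(\pi/2,\pi)$.
\item[\bf c.] $M(\sigma_1)=\tau_1$, and $M(\sigma)>\tau_1$ for all other $\sigma\leq0$. On $(0,1/2)$ the function $M$ decreases continuously and strictly from $\infty$ to $\pi/2$.
\end{enumerate}
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{unimodal}]
{\bf a.} Put $c=\cos2\pi\sigma$ and $C=\cosh2\pi t$. The reflection formula $\psi'(s)+\psi'(1-s)=\pi^2/\sin^2\pi s$ gives
$$\cosh^2(\pi t)V_t=J_1(t)-J_2(t),$$
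where
$$J_1=\frac{\pi^2(C+1)(1-cC)}{(C-c)^2},\qquad J_2=\cosh^2(\pi t)\Re\psi'(1-\sigma+it).$$
It also gives $\Re\psi'(1/2+it)=\pi^2/(2\cosh^2\pi t)$. Since $\psi'$ is bounded for $\Re s\geq1/2$, its real part is the Poisson integral of these boundary values. Let $P$ be the Poisson kernel at distance $1/2-\sigma$. Pairing $v$ with $-v$, we obtain
$$J_2(t)=\frac{\pi^2}2\int_0^\infty\frac{P(v)}{\cosh^2\pi v}\left[\frac1{(1-\tanh\pi t\tanh\pi v)^2}+\frac1{(1+\tanh\pi t\tanh\pi v)^2}\right]{\rm d}v.$$
Hence $J_2>0$ and $J_2'>0$ for $t>0$. On the other hand, wherever $J_1>0$ we have
$$\frac{{\rm d}\log J_1}{{\rm d}C}=\frac1{C+1}-\frac c{1-cC}-\frac2{C-c}\leq\frac1{C+1}+\frac1{C+1}-\frac2{C+1}=0.$$
Therefore $V_{tt}<0$ at every positive zero of $V_t$, and there is at most one such zero. If $\sigma$ is not an integer, a zero exists, because $V_t(\sigma,0)=\psi'(\sigma)>0$ and $V_t\sim(\sigma-1/2)/t^2$ as $t\to\infty$. If $\sigma$ is an integer, then $J_1<0$ and $V\geq1/t$.

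{\bf b.} By part {\bf a}, the function $M(\sigma)=V(\sigma,t^*(\sigma))$ is smooth and exceeds $\pi/2$ for noninteger $\sigma<1/2$. Since $V$ is harmonic,
$$M'=V_\sigma,\qquad M''=V_{\sigma\sigma}-\frac{V_{\sigma t}^2}{V_{tt}}=-\frac{V_{tt}^2+V_{\sigma t}^2}{V_{tt}}>0.$$
If $\sigma$ is at distance $\delta$ from a pole, then $M(\sigma)\geq V(\sigma,\delta)\geq1/(2\delta)$. So $M$ has exactly one critical point $\sigma_1$ in $(-1,0)$, and this is its minimum there. The zeros of $\psi'$ in the half-strip correspond exactly to the critical points of $M$, and $\Im\psi''=-V_{tt}$. Finally,
$$V(-1/2,t)<\sum_{k\in\mathbb Z}\frac t{(k+1/2)^2+t^2}=\pi\tanh\pi t,$$
which gives $\tau_1\leq M(-1/2)<\pi$.

{\bf c.} The first assertion follows from $V(\sigma-1,t)>V(\sigma,t)$. For $\sigma,t>0$ we have $-\psi'(\sigma)\leq V_\sigma<0$. Together with $V(1/2,t)=(\pi/2)\tanh\pi t$ and $M(\sigma)\geq1/(2\sigma)$, this proves the second assertion.
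\end{proof}

From now on $w_1=\psi(s_1)$, and $\lambda$ is defined by
\begin{equation}\label{lambda}
\lambda^3=\psi''(s_1)/2,\qquad-2\pi/3<\arg\lambda<-\pi/3.
\end{equation}
This choice is possible because $\Im\psi''(s_1)>0$.

Fix $\tau\in(\pi/2,\tau_1]$, and let $\sigma_0\in(0,1/2)$ be the solution of $M(\sigma_0)=\tau$. By Lemma \ref{unimodal}, the equation $V(\sigma,t)=\tau$ has a largest root $t_+(\sigma)$ for every $\sigma\leq\sigma_0$, and a smallest root $t_-(\sigma)$ for $0<\sigma\leq\sigma_0$. Both are continuous, and they meet at $\sigma_0$. Let $\mathcal L_\tau$ be the {\it lower arc} $\sigma+it_-(\sigma)$, traversed with $\sigma$ increasing, followed by the {\it upper arc} $\sigma+it_+(\sigma)$, traversed with $\sigma$ decreasing.

At the junction of the arcs, $\psi'=iV_\sigma$ with $V_\sigma<0$. Elsewhere $\Re\psi'>0$ on the lower arc and $\Re\psi'<0$ on the upper arc. The only exception is the point $s_1$, which lies on the upper arc when $\tau=\tau_1$. Along $\mathcal L_\tau$ the differential ${\rm d}\psi$ is real, so ${\rm d}\sigma=\Re(1/\psi')\dd\psi$. Hence $\Re\psi$ is strictly increasing along $\mathcal L_\tau$.

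At the beginning of the curve $t_-(\sigma)\leq\sigma$, and $\Re\psi=-\sigma/|s|^2+\mathcal O(1)\to-\infty$. At the other end, we apply $\psi(s)=\log s+o(1)$ on the rays $\arg s=\tau\pm\varepsilon$ and find that $\arg s\to\tau$ and $\Re\psi\to\infty$. Thus, for each $w=u+i\tau$, there is a unique $s(w)\in\mathcal L_\tau$ with $\psi(s(w))=w$, and it depends continuously on $u$.

Put $\sigma_w=\Re s(w)$ if $s(w)$ is on the lower arc, and $\sigma_w=\sigma_0$ otherwise. Let $\mathcal C_w$ be the contour that rises vertically from $\sigma_w-i\infty$ to $\sigma_w+it_+(\sigma_w)$ and then follows the upper arc to infinity. The next lemma shows that no other saddle point competes with $s(w)$.

\begin{lemma}\label{contour}
Let $\pi/2<\Im w\leq\tau_1$. Then $\Re\phi(\cdot,w)$ increases strictly along $\mathcal C_w$ up to $s(w)$ and decreases strictly afterwards. If $w\neq w_1$, then $\psi'(s(w))\neq0$ and $\mathcal C_w$ has a continuous tangent at $s(w)$. If $w=w_1$, then $\mathcal C_w$ satisfies the condition on directions in Lemma \ref{airy}.
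\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{contour}]
On the vertical part $\partial_t\Re\phi=\tau-V$. This is positive for $t<t_-(\sigma_w)$, including all $t\leq0$, and negative for $t_-(\sigma_w)<t<t_+(\sigma_w)$. On the upper arc ${\rm d}\Re\phi=(\Re\psi-u)\dd\sigma$, where $\sigma$ decreases and $\Re\psi$ increases. This proves the first assertion. The second is clear, because $\mathcal L_\tau$ has a vertical tangent at the junction.

For the third, put $\gamma=\arg\psi''(s_1)\in(0,\pi)$, so that $\arg\lambda=(\gamma-2\pi)/3$. Near $s_1$,
$$V-\tau_1=\Im\left(\lambda^3(s-s_1)^2\right)+\mathcal O(|s-s_1|^3).$$
So four level arcs issue from $s_1$, in the directions $(k\pi-\gamma)/2$, $0\leq k\leq3$. The upper one on the right has $k=1$, and the upper one on the left has $k=2$. After multiplication by $\lambda$ these directions become $-\pi/6-\gamma/6$ and $\pi/3-\gamma/6$, as required.
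\end{proof}

\section{\bf The optimal exponent}

Let $\iota\approx-2.33811$ be the largest zero of the Airy function $\Ai$. The main result of the paper is the following.

\begin{theorem}\label{main}
Let $a_1=\dots=a_n=a$. There is a number $p_n\in[1,n]$, independent of $a$, such that for $p>0$ the density of $X^{1/p}$ is HCM if and only if $p\leq p_n$. With $s_1$ as in Lemma \ref{unimodal} and $\lambda$ as in \eqref{lambda}, we have, as $n\to\infty$,
\begin{equation}\label{expansion}
\pi p_n=n\Im\psi(s_1)+n^{1/3}\,\iota\Im\lambda-\Im\frac{\psi'''(s_1)}{6\psi''(s_1)}-\frac1{\Im s_1}+o(1).
\end{equation}
In particular, $p_n/n$ converges to $\tau_1/\pi\in(1/2,1)$.
\end{theorem}

\begin{proof}[\bf Proof of Theorem \ref{main}]
For $A(s)=1$ or $A(s)=s$ and real $w$, put
$$I_n[A](w)=\frac1{2\pi i}\int A(s)e^{n\phi(s,w)}\dd s,$$
taken over a vertical line in $\Re s>0$. By Stirling's formula, the upper half of the line may be bent to any asymptotic direction in $(\pi/2,\pi)$. The integral then continues analytically to $\Im w>-\pi/2$. If the lower half is bent as well, it continues to all $w$. Thus $g_n$ is entire, and
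$$g_n(nw)=I_n[1](w),\qquad r_n(w):=-\frac{g_n'(nw)}{g_n(nw)}=\frac{I_n[s](w)}{I_n[1](w)}.$$

By \eqref{density} and \eqref{strip}, the admissible exponents form an interval that does not depend on $a$ and contains its supremum $p_n$, if this is finite. Products of independent variables with HCM densities have HCM densities, so $p_n\geq1$. If $p$ is admissible, we take $a=1/p$ and apply Lemma \ref{tail} and Theorem \ref{nwu}. This gives $p_n\leq n$.

Call $w$ {\it good} if $g_n(nw)\neq0$ and $\Im r_n(w)\geq0$. We have to find the widest strip of good points above the real axis. Fix $\pi/2<\tau_0<\tau_1<\tau_2<\pi$. In Steps 1--4 we study the band $\tau_0\leq\tau\leq\tau_2$. Along the way we show that
\begin{equation}\label{line}
g_n(nw)^2=\frac{e^{2n\phi(s(w),w)}}{2\pi n\psi'(s(w))}(1+o(1))\qquad\mbox{as }n\to\infty,\mbox{ uniformly on the line }\tau=\tau_0.
\end{equation}
Below, $U$ is a large constant that does not depend on $n$, and $n$ is large.

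\smallskip
{\it Step 1: the left end.} Let $u\leq-U$ and $|\tau|\leq\pi$. Move the contour across the pole $s=0$ to the rays $\arg(s+1/2)=\pm3\pi/4$. On these rays $|e^{-sw}|\leq e^{u/2+\pi|t|}$, and $\Gamma$ decays faster than any exponential. In the residue we substitute $s=\omega z$ with $\omega=-1/w$. For $k=0,1$ and an absolute constant $C$ we obtain
\begin{equation}\label{left}
I_n[s^k](w)=\omega^{k+1-n}Q_k(\omega)+\mathcal O\big((Ce^{u/2})^n\big),
\end{equation}
where
$$Q_k(\omega)=\frac1{2\pi i}\oint_{|z|=1}z^k\left(\frac{\Gamma(1+\omega z)e^z}z\right)^n{\rm d}z.$$
The functions $Q_k$ are holomorphic for $|\omega|<1$ and real for real $\omega$.

Apply Lemma \ref{saddle} to $\phi_0=z-\log z$ on the unit circle cut at $-1$, with $z_0=1$ and $\phi=\phi_0+\log\Gamma(1+\omega z)$. It gives $\delta>0$, independent of $n$, such that $|Q_0|\geq1$ and $|Q_1/Q_0-1|\leq1/8$ for $|\omega|\leq2\delta$. By Cauchy's estimate, $|(\omega Q_1/Q_0)'-1|\leq1/4$ for $|\omega|\leq\delta$. Integrating vertically from the real axis, we get for $\tau>0$
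$$\Im\frac{\omega Q_1}{Q_0}\geq\frac34\Im\omega=\frac{3\tau}{4|w|^2}.$$
By \eqref{left}, $r_n=\omega Q_1/Q_0+\mathcal O(e^{u/2})$ uniformly in $n$. Hence, if $U$ is large, all points with $u\leq-U$ and $\tau_0\leq\tau\leq\tau_2$ are good.

The saddle point used here is $s=\omega(1+\mathcal O(\omega))$. It satisfies $\psi(s)=w$ and $\Re\psi'(s)>0$, and its real part is small and positive. So for $\tau=\tau_0$ it is the point $s(w)$ of the lower arc, and \eqref{line} holds for $u\leq-U$.

\smallskip
{\it Step 2: the right end.} Let $u\geq U$ and $\tau_0\leq\tau\leq\tau_2$, and put $N=ne^u$. We integrate from $1-i\infty$ to $1$, then along the unit circle to $e^{i\tau}$, and then along the ray $s=e^wz$, $z\geq e^{-u}$. The first two pieces contribute at most $e^{\mathcal O(nu)}$. On the ray, and for $z$ in a small fixed disc about $1$, Stirling's formula gives
\begin{equation}\label{stirling}
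\phi(e^wz,w)=e^w(z\log z-z)-\tfrac12(w+\log z)+\tfrac12\log2\pi+\mathcal O(e^{-u}/|z|).
\end{equation}
Since $\cos\tau<0$, the real part of $\phi_0(z)=e^{i\tau}(z\log z-z)$ is strictly concave for $z>0$. Its maximum is $|\cos\tau|$, attained at $z=1$. If $U$ is large, the whole contour outside the disc therefore contributes $\mathcal O(e^{N(|\cos\tau|-c)})$ for a fixed $c>0$.

In the disc, $e^{-u}\phi(e^wz,w)=\phi_0(z)+\mathcal O(ue^{-u})$. So Lemma \ref{saddle} applies there, uniformly in $\tau$ by compactness. By \eqref{stirling} the saddle point is $z=1+\mathcal O(e^{-u})$. Thus $r_n(w)=e^w+\mathcal O(1)$, and $w$ is good. At this saddle point $\Re s<0$ and $\Re\psi'(s)<0$. For $\tau=\tau_0$ it is therefore the point $s(w)$ of the upper arc, and \eqref{line} holds for $u\geq U$.

\smallskip
{\it Step 3: a disc about $w_1$.} On each contour $\mathcal C_w$ we have $\Re\phi(s,w')\leq-|s|$ for large $|s|$, uniformly for $w'$ near $w$. So these contours may be truncated with a negligible error. By Lemma \ref{contour}, we can apply Lemma \ref{airy} on $\mathcal C_{w_1}$, for $w$ in a small open disc $D$ about $w_1$. We take $D$ to lie above the line $\tau=\tau_0$. Put
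$$d=-\frac{\psi'''(s_1)}{6\psi''(s_1)},\qquad y_n=nw_1+\lambda\iota n^{1/3}+d,\qquad nw=y_n+x.$$
Inverting the Taylor series of $\phi(\cdot,w_1)$ gives $\mathfrak s(v,w_1)=s_1+v/\lambda+(d/2)(v/\lambda)^2+\mathcal O(v^3)$. Hence
$$\alpha_A(w_1)=A(s_1)/\lambda,\qquad\beta_A(w_1)=\left(dA(s_1)+A'(s_1)\right)/\lambda^2.$$
For bounded $x$ we have $\xi=\iota+n^{-1/3}(x+d)/\lambda+\mathcal O(n^{-2/3})$. Consequently, locally uniformly in $x$,
\begin{equation}\label{local}
\frac{\lambda^2n^{2/3}e^{-nB(w)}}{\Ai'(\iota)}\,I_n[A](w)\to A(s_1)x-A'(s_1).
\end{equation}
In particular,
\begin{equation}\label{pole}
r_n(w)\to s_1-1/x\qquad\mbox{locally uniformly for }x\neq0.
\end{equation}

Now let $w\in D$, $\Im x\leq0$ and $|x|\geq K_0$. Since $\zeta'(w_1)=1/\lambda$,
$$\xi-\iota=n^{-1/3}\lambda^{-1}x\left(1+\mathcal O(\operatorname{diam}D)+\mathcal O(1/K_0)\right).$$
By \eqref{lambda} we have $|\arg(x/\lambda)|<2\pi/3$. So $|\arg(\xi-\iota)|\leq3\pi/4$ if $D$ is small and $K_0$ is large. The zeros of $\Ai$ are simple and lie in $(-\infty,\iota]$, and $\Ai'(\xi)/\Ai(\xi)\sim-\sqrt\xi$ at infinity in this sector. Therefore
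$$n^{-1/3}\left|\frac{\Ai'(\xi)}{\Ai(\xi)}\right|=\mathcal O\left(n^{-1/3}\left(|\xi-\iota|^{-1}+|\xi-\iota|^{1/2}\right)\right)=\mathcal O\left(1/K_0+\sqrt{\operatorname{diam}D}\right).$$
Thus the terms with $\Ai(\xi)$ dominate in Lemma \ref{airy}. We can fix $D$ and $K_0$ so that $g_n(nw)\neq0$ and $|r_n(w)-s_1|<t_1$ at all these points. They are then good.

Let $0<\varepsilon<1/t_1$. For $1/t_1+\varepsilon\leq|x|\leq K_0$ the function $\Im(s_1-1/x)$ has a positive lower bound. By \eqref{local} and \eqref{pole}, these points are good for large $n$. At $x=-i(1/t_1-\varepsilon)$ the same function is negative. Hence, for large $n$,
\begin{equation}\label{edge}
\begin{gathered}
\mbox{every }w\in D\mbox{ with }n\tau\leq\Im y_n-1/t_1-\varepsilon\mbox{ is good,}\\
\mbox{some }w\in D\mbox{ with }n\tau=\Im y_n-1/t_1+\varepsilon\mbox{ is not good.}
\end{gathered}
\end{equation}

\smallskip
{\it Step 4: the rest of the band.} Let $w$ belong to the compact set $\{|u|\leq U,\ \tau_0\leq\tau\leq\tau_1\}\setminus D$. By Lemma \ref{contour}, we can apply Lemma \ref{saddle} on $\mathcal C_w$ with $\phi_0=\phi(\cdot,w)$. It shows that, uniformly on a neighbourhood of $w$, the function $I_n[1]$ has no zeros and $r_n$ converges to the local inverse of $\psi$ at $s(w)$. Since $\Im s(w)>0$, a neighbourhood of $w$ is good for all large $n$.

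By compactness there is $\eta\in(0,\tau_2-\tau_1)$ such that $\{|u|\leq U,\ \tau_0\leq\tau\leq\tau_1+\eta\}\setminus D$ is good for all large $n$. With Steps 1 and 2, the restriction on $u$ can be dropped. The same argument, applied to the segment $\tau=\tau_0$, $|u|\leq U$, completes the proof of \eqref{line}.

\smallskip
{\it Step 5: the strip $0<\tau<\tau_0$.} Fix a large $n$ for which the error term in \eqref{line} has modulus less than $1/2$. We follow $\arg g_n(nw)$ around the rectangle $|u|\leq L$, $0\leq\tau\leq\tau_0$, as $L\to\infty$.

On the bottom side $g_n>0$. On the left side the change is $o(1)$, because \eqref{left} gives $g_n(nw)\sim Q_0(0)(-w)^{n-1}$. On the right side, Lemma \ref{barnes}, differentiated and taken at $z=ne^w$, gives
\begin{equation}\label{right}
g_n(nw)\sim c\exp\left(-ne^w-(n-1)w/2\right)
\end{equation}
with some $c>0$. So the change going up the right side is $\Theta+o(1)$, where $\Theta=-ne^L\sin\tau_0-(n-1)\tau_0/2$.

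On the top side we use \eqref{line}. At $u=-L$ we have $\Im\phi(s(w),w)=o(1)$, because $s(w)\sim-1/w$. At $u=L$ this quantity equals $-e^L\sin\tau_0-\tau_0/2+o(1)$, by \eqref{stirling}. Along $\mathcal L_{\tau_0}$ the function $\psi'$ avoids the ray $i[0,\infty)$, and it behaves like $1/s^2$ at the beginning and like $1/s$ at the end. So its argument changes by $-\tau_0+o(1)$. The change of $\arg g_n(nw)$ along the top side, from left to right, is therefore within $\pi/6+o(1)$ of $\Theta$.

The total change around the rectangle has modulus less than $2\pi$. Hence $g_n(nw)$ has no zeros in the strip, and $\Im r_n$ is harmonic there. It vanishes for $\tau=0$ and is nonnegative for $\tau=\tau_0$. By \eqref{left} it tends to zero as $u\to-\infty$. By \eqref{right} and Cauchy's estimates it equals $e^u\sin\tau+o(1)$ as $u\to\infty$. The minimum principle shows that the whole strip is good.

\smallskip
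Since $\Im y_n/n\to\tau_1$, Steps 4 and 5 together with \eqref{edge} give $\pi p_n=\Im y_n-1/t_1+o(1)$. This is \eqref{expansion}.
\end{proof}

We now return to the hazard rate. The next theorem shows that passing from the density to the survival function, or even to the weakest property (P5), gains at most a bounded amount.

\begin{theorem}\label{hazard}
There is an absolute constant $K$ such that the following statements hold for all $n\geq2$, $a_1=\dots=a_n=a>0$ and $p>0$.
\begin{enumerate}
\item[\bf a.] If $p\leq\min\{p_n,1/a\}$, then $X^{1/p}$ has all of the properties {\rm(P1)--(P5)}.
\item[\bf b.] If $p>\min\{p_n+K,1/a\}$, then $X^{1/p}$ has none of them.
\end{enumerate}
\end{theorem}

\begin{proof}[\bf Proof of Theorem \ref{hazard}]
{\bf a.} The density \eqref{density} is HCM by Theorem \ref{main} and nonincreasing by \eqref{g}. So Lemma \ref{tail} applies.

{\bf b.} It suffices to exclude (P5). This property implies NWU, so by Theorem \ref{nwu} we may assume that $p_n+K<p\leq\min\{n,1/a\}$. By taking $K$ large, we ensure that $n$ is large and that $a<1/p_n\leq\sigma_0/2$, where $\sigma_0$ corresponds to the level $\tau_1$. Integration of \eqref{g} gives
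$$T(y):={\rm P}(\log X>y)=\Gamma(a)^{-n}e^{ay}I_n[A_a](y/n),\qquad A_a(s)=\frac1{s-a},$$
where the contour crosses the real axis to the right of $a$. We may use $\mathcal C_{w_1}$, which meets the real axis only at $\sigma_0$.

The functions $A_a$, $0<a\leq\sigma_0/2$, are uniformly bounded near this contour. So \eqref{local} holds uniformly in $a$, with limit
$$\frac1{s_1-a}\left(x+\frac1{s_1-a}\right).$$
This limit has its zero in $|x|\leq1/t_1$. By Rouch\'e's theorem, $T$ has a zero $y$ with $|y-y_n|<2/t_1$. Then $0<\Im y\leq\pi p_n+3/t_1+o(1)<\pi p$, if $K$ is large. Thus the survival function $T(p\log z)$ of $X^{1/p}$ vanishes somewhere in $\mathbb C\setminus(-\infty,0]$. Under (P5) it would equal $e^{-H(z)}$ with $H$ holomorphic there, which is a contradiction.
\end{proof}

\begin{remark}
{\em If $a\geq1/p_n$, then Theorems \ref{nwu} and \ref{hazard} show that NWU and each of (P1)--(P5) are all equivalent to $p\leq1/a$. For a fixed shape this covers all large $n$. If $a\leq1/n$, then for every $p\in(p_n+K,n]$ the variable $X^{1/p}$ is a mixture of exponential variables with none of the five properties. The length of this interval is asymptotic to $(1-\tau_1/\pi)n\approx0.215\,n$.}
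\end{remark}

\section{\bf Geometric means with arbitrary shape parameters}

We now allow unequal shapes and consider the endpoint $p=n$. By Gauss's multiplication formula, $nX^{1/n}$ is a gamma variable with shape $b$ when $a_j=(b+j-1)/n$ for all $j$. In particular, it is exponential when $a_j=j/n$. Lowering a shape multiplies $X$, in law, by an independent beta variable. So $X^{1/n}$ is a mixture of exponential variables, and hence NWU, on the whole box $0<a_j\leq j/n$.

The next theorem shows that from five factors on the Stieltjes property is exceptional. The idea of contradicting the HCM property by an oscillation on the negative axis appears, for stable laws, in \cite{Fo16}.

\begin{theorem}\label{geometric}
For $n\geq2$, let $\mathcal A_n$ be the set of $(a_1,\dots,a_n)\in(0,\infty)^n$ for which $X^{1/n}$ has a Stieltjes hazard rate.
\begin{enumerate}
\item[\bf a.] Every point of $\mathcal A_n$ satisfies
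\begin{equation}\label{sums}
e^{2\pi ika_1}+\dots+e^{2\pi ika_n}=0
\end{equation}
for all integers $1\leq k<n/4$. If the density of $X^{1/n}$ is HCM, then \eqref{sums} holds for all integers $1\leq k<n/2$.
\item[\bf b.] The set $\mathcal A_n$ has nonempty interior for $n\leq4$, and it has Lebesgue measure zero for $n\geq5$.
\end{enumerate}
\end{theorem}

\begin{proof}[\bf Proof of Theorem \ref{geometric}]
Let $e_k$ be the $k$th elementary symmetric function of the numbers $e^{2\pi ia_j}$. Then
$$\prod_{j=1}^n2\sin\pi(a_j+s)=\sum_{k=0}^nc_ke^{-i\pi(n-2k)s},\qquad c_k=(-1)^ke_k\,e^{i\pi(n/2-a_1-\dots-a_n)}.$$
The left-hand side is real for real $s$, so $c_{n-k}=\overline{c_k}$. Its product with $\Phi(s)$ is $\prod_j2\pi/(\Gamma(a_j)\Gamma(1-a_j-s))$, which is entire and decays faster than any exponential inside $\mathcal H$. If we insert the product of sines in \eqref{R}, only the residue at $s=0$ remains. For $t>0$ this gives
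$$\sum_{k=0}^nc_kR\big(te^{i\pi(1-2k/n)}\big)=\Pi,\qquad\Pi=\prod_{j=1}^n2\sin\pi a_j.$$
Write $W(t)=c_0R(te^{i\pi})=W_1(t)-iW_2(t)$ with real $W_1$, $W_2$. Then
\begin{equation}\label{connection}
2W_1(t)=\Pi-\sum_{k=1}^{n-1}c_kR\big(te^{i\pi(1-2k/n)}\big).
\end{equation}
Since $c_0e^{i\pi\theta}=-i$, Lemma \ref{barnes} shows that $W_2$, $W_2'$ and $W_2''$ are all asymptotic to $ct^\theta e^t$. Put
$$\Delta_m=W_1^{(m)}W_2^{(m+1)}-W_1^{(m+1)}W_2^{(m)}=-\Im\left(W^{(m+1)}\overline{W^{(m)}}\right).$$
We let $z$ tend to the negative axis in Lemma \ref{pick}. If $R$ is HCM, we get $\Delta_0\geq0$. If the density $-R'$ is HCM, we get $\Delta_1\geq0$.

{\bf a.} Take $m=0$ for the first assertion and $m=1$ for the second. Dividing $\Delta_m\geq0$ by $W_2^{(m+1)}$, we obtain
\begin{equation}\label{necessary}
W_1^{(m)}(t)\geq(1+o(1))W_1^{(m+1)}(t)\qquad\mbox{as}\quad t\to\infty.
\end{equation}
Let $k\geq1$ be the least index with $e_k\neq0$. Suppose that $k<n/4$ if $m=0$, or that $k<n/2$ if $m=1$. Put $\mu=e^{-2\pi ik/n}$, which is not real.

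By Lemma \ref{barnes}, the conjugate terms with indices $k$ and $n-k$ dominate the sum in \eqref{connection}. The constant $\Pi$ disappears on differentiation, and for $m=0$ it is negligible because $\Re\mu>0$. So there is $b\neq0$ such that
$$W_1^{(l)}(t)=t^\theta e^{t\Re\mu}\left(\Re\left(b\mu^le^{it\Im\mu}\right)+o(1)\right),\qquad l=m,\,m+1.$$
Now \eqref{necessary} says that $\Re\left(b\mu^m(1-\mu)e^{it\Im\mu}\right)\geq o(1)$, which is impossible. Hence $e_k=0$ throughout the stated ranges, and Newton's identities give \eqref{sums}.

{\bf b.} For $n\geq5$, equation \eqref{sums} with $k=1$ confines $\mathcal A_n$ to a null set. Let $n\leq4$. We show that $\mathcal A_n$ contains a neighbourhood of the point $a_j^0=(j-1/2)/n$. At this point $nX^{1/n}$ is a gamma variable with shape $1/2$, and $\theta=-1/2$, $c_0=1$, $\Pi=2$. The estimates in the next two paragraphs are uniform for shapes near $a^0$.

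Since $n\leq4$, all the points in the sum \eqref{connection} lie in the closed right half-plane. Lemma \ref{barnes} gives $W_1\to\Pi/2>0$ and $W_1'\to0$ as $t\to\infty$. So there is $L$ such that $\Delta_0(t)>0$ for $t\geq L$, and $R(z)\neq0$ for $|z|\geq L$, $|\arg z|\leq\pi$.

Next, move the loop in \eqref{R} across the poles $0$ and $-a_1$ into the half-plane $\Re s\leq-1/n$. This gives $R(z)=1-bz^{na_1}+\mathcal O(|z|)$ as $z\to0$, with $b>0$, for $|\arg z|\leq2\pi$. Hence $-zR'(z)/R(z)\sim bna_1z^{na_1}$, where $na_1$ is close to $1/2$. So there is $\delta>0$ such that $\Delta_0(t)>0$ for $t\leq\delta$, and $R(z)\neq0$ for $|z|\leq\delta$, $|\arg z|\leq\pi$.

At $a^0$ itself, $R$ has no zeros for $|\arg z|<\pi$, by Lemmas \ref{pick} and \ref{tail}. Moreover,
$$W(t)=1-\frac i{\sqrt\pi}\int_0^tx^{-1/2}e^x\dd x,$$
so $W\neq0$ and $\Delta_0>0$. By continuity, for shapes near $a^0$ we still have $R\neq0$ on the compact set $\delta\leq|z|\leq L$, $|\arg z|\leq\pi$, and $\Delta_0>0$ on $[\delta,L]$.

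For these shapes $\Im(-zR'(z)/R(z))$ is harmonic in the upper half-plane. It is zero on the positive axis and positive on the negative axis. It tends to zero at the origin and equals $\Im z+o(1)$ at infinity. By the minimum principle it is nonnegative, and so $R$ is HCM.
\end{proof}

The following consequence complements the asymptotic results of Section 5 for small $n$.

\begin{corollary}\label{small}
For equal shapes, the density of $X^{1/n}$ is not HCM if $n\geq3$, that is, $p_n<n$, and its hazard rate is not a Stieltjes function if $n\geq5$. If $Y_1,\dots,Y_N$ are independent copies of any gamma-gamma variable and $N\geq5$, then the hazard rate of $(Y_1\cdots Y_N)^{1/(2N)}$ is not a Stieltjes function.
\end{corollary}

\begin{proof}[\bf Proof of Corollary \ref{small}]
For equal shapes \eqref{sums} fails at $k=1$. In the last case $n=2N>8$, so \eqref{sums} would hold for $k=1$ and $k=2$. If the two shapes are $a$ and $b$, the first equation gives $e^{2\pi ib}=-e^{2\pi ia}$. The second sum is then $2Ne^{4\pi ia}\neq0$.
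\end{proof}

\section{\bf Summary}

For a product of $n$ independent gamma variables with common shape $a$, the $p$th root is NWU exactly up to $p=\min\{n,1/a\}$. The stronger properties proved in \cite{BPSS26} for the gamma-gamma distribution hold up to $\min\{p_n,1/a\}$, and this bound cannot be raised by more than an absolute constant. We determined $p_n$ up to $o(1)$. The obstruction comes from two saddle points that coalesce at the first zero of the trigamma function. For geometric means with arbitrary shapes, the Stieltjes property holds on a nonempty open set of parameters only when there are at most four factors. We have not determined $p_n$ for individual $n\geq3$, nor the optimal exponent for general unequal shapes.

\end{document}
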